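# A ridgelet law for optimal shallow ReLU networks with rough Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonoda et al. (2018) observed that trained hidden parameters gather where the ridgelet spectrum of the target is intense. Their theorem, however, prescribes the distribution of the hidden parameters in advance. We derive this distribution for ReLU networks with $n$ freely optimized units. The loss is the unregularized population squared error on a bounded convex domain in $\mathbb R^m$, $m\ge2$, with a continuous data density bounded away from zero. The target is a Gaussian integral representation of smoothness $r$ and bounded, nonzero spectral intensity $u^2$, such as a Matérn field or an infinitely wide random ReLU network.

For $0<r<2m$ we prove that, almost surely, the minimal loss is asymptotic to $Cn^{-2r/m}$ with a deterministic $C>0$. Moreover, the hidden parameters of all asymptotically optimal networks have a limit density proportional to $K|u|^{2m/(2r+m)}$. The factor $K$ depends only on $r$ and the data distribution. It is explicit up to a constant for uniform data on an ellipsoid or a planar convex domain. The threshold is sharp: for non-affine targets with $r>2m$, no limit distribution has a density.

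## 1 INTRODUCTION

Where do the hidden units of a trained network go? Sonoda et al. (2018) plotted the parameters of many networks trained by backpropagation (BP) and found that they reproduce the ridgelet spectrum of the target. They conjectured that the distribution is given by a ridgelet transform. What they proved concerns a convex problem in which the hidden parameters follow a fixed measure and only the output coefficients vary.

In this paper we treat the non-convex problem of finite width. We show that for rough Gaussian targets, its global minimizers obey a precise form of the conjecture. The density of the units is a fractional power of the ridgelet intensity, times a geometric factor.

### 1.1 Integral Representation

Let $\sigma(t)=\max(t,0)$. Up to scaling and an affine term, a ReLU unit is determined by its hyperplane $H=\{a\cdot x=b\}$, $|a|=1$. Let $\mathbb H=(\mathbb S^{m-1}\times\mathbb R)/\pm$ be the space of hyperplanes, with measure $dH=da\,db$. The integral representation is

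$$S[\gamma](x)=\int\gamma(a,b)\,\sigma(a\cdot x-b)\,dH.\tag{1}$$

Our targets are its Gaussian counterparts. Let $W$ be white noise on $\mathbb H$, let $u$ be bounded and measurable, and define $k$ by $\hat k(\omega)=(1+\omega^2)^{-(2r+1)/4}$. Put

$$f(x)=\int u(H)\,k(a\cdot x-b)\,W(dH)+f_0(x).\tag{2}$$

The integral lies in $H^{r'}_{\rm loc}$ for all $r'<r$. The term $f_0\in H^r(\mathbb R^m)$ is arbitrary and may depend on $W$.

### 1.2 Ridgelet Transform

The ridgelet transform (Murata, 1996; Candès, 1998) is $R[f](a,b)=\int f(x)\rho(a\cdot x-b)\,dx$. The function $u^2$ is its intensity at fine scales, in the following sense. Let $u$ be continuous, $f_0=0$ and $\chi\in C_c^\infty(\mathbb R^m)$. Let $0\ne\rho\in C_c^\infty(\mathbb R)$ have sufficiently many vanishing moments. Then, as $\Lambda\to\infty$,

$$\Lambda^{2r+m+1}\,\mathbb E\,|R[\chi f](\Lambda a,\Lambda b)|^2\to C_\rho\,u(H)^2\int_H\chi^2,\qquad C_\rho>0.\tag{3}$$

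See Appendix B.9 for the proof.

### 1.3 BP at Finite Width

Throughout, $m\ge2$ and $\Omega\subset\mathbb R^m$ is bounded, open and convex. The data density $p$ vanishes outside $\Omega$, and on $\Omega$ it is uniformly continuous and bounded away from zero. Write $\|e\|_p^2=\int e^2p$. The global minimum of the BP problem is

$$L_n=\inf\Big\{\|g-f\|_p^2:\ g(x)=\sum_{j=1}^nc_j\sigma(a_j\cdot x-b_j)\Big\}.\tag{4}$$

No bound or separation is imposed on the parameters. Networks $g_n$ of width $n$ are *asymptotically optimal* if $\|g_n-f\|_p^2\le(1+o(1))L_n$. This includes exact minimizers whenever they exist. The distribution of their hidden parameters is $\lambda_n=\frac1n\sum_{a_j\ne0}\delta_{H_j}$.

### 1.4 Main Result

Let $0<r<2m$, and suppose that $u$ does not vanish almost everywhere on the hyperplanes meeting $\Omega$. Put

$$q=\frac{2m}{2r+m},\qquad\theta=\frac{2r}{2r+m}.$$

We construct a function $K$ on $\mathbb H$ that depends only on $r$ and $p$. Almost surely, for every asymptotically optimal sequence,

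$$n^{2r/m}L_n\to\Big(\int K|u|^q\,dH\Big)^{1+2r/m}>0,\tag{5}$$

$$\lambda_n\to\frac{K|u|^q\,dH}{\int K|u|^q\,dH}\quad\text{weakly.}\tag{6}$$

The function $K$ is comparable to the area $|H\cap\Omega|$. It equals a constant times this area when the data are uniform on an ellipsoid or on a planar convex domain. For non-affine targets with $r>2m$, no law of the form (6) can hold (Theorem 4.1).

The main obstacle is the null space of $S$ on $\Omega$, whose elements are called ghosts (Sonoda et al., 2021b). A network can contain a very large ghost, which becomes visible when we divide its units into groups. The central step is to show that near almost every hyperplane, this effect can be cancelled with a negligible number of extra units.

### 1.5 Related Works

Sonoda et al. (2021a) prove convergence of finite ridge regression to a ridgelet spectrum, assuming that the hidden distribution converges to the uniform one. Suzuki et al. (2026) construct random parameter laws from ridgelet transforms and compare them numerically with trained networks. Welper (2026) optimizes the law from which units are sampled independently. None of these works determines the distribution selected by (4).

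The order $n^{-2r/m}$ is known as an upper bound on Sobolev classes with $r\le(m+3)/2$ (Petrushev, 1998; Mao et al., 2024), and very smooth targets admit $n^{-4}$ (Siegel and Xu, 2022). Classical lower bounds for function classes lose logarithms (Maiorov and Meir, 2000). See Wang (2026) for critical Besov classes. The lower bounds of Mao and Xu (2025) and Liu et al. (2026) for individual targets depend on the separation of the units. In one dimension, Barrow and Smith (1978) give exact asymptotics for smooth targets, and Creutzig et al. (2007) give orders for stochastic processes. We know of no earlier result of the form (5) or (6) for rough targets with $m\ge2$.

The form of (6) recalls the quantization theorem of Zador (1982). Our use of subadditivity follows Beardwood et al. (1959) and Dereich and Scheutzow (2006). We also adapt unbiased sampling from Makovoz (1996), ridge decompositions from Petrushev (1998), and maximal function arguments from Hardy space theory (Stein, 1993).

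## 2 MOTIVATING EXAMPLES

### 2.1 Infinitely Wide Random Networks

Consider a ReLU network with independent centered output weights and a bounded, compactly supported hidden density $\pi$ on $\mathbb H$. Its infinite-width limit is $\int\sqrt\pi\,\sigma(a\cdot x-b)\,dW$ (Neal, 1996). For $r=3/2$ we have $k=e^{-|t|}/2$ and $(k+\sigma)''=k$. Thus on $\Omega$ the limit has the form (2), with $u^2=\pi$ and $f_0\in H^2$.

Hence the best student of width $n$ has loss asymptotic to $Cn^{-3/m}$. Its hidden density is proportional to $K\pi^{m/(m+3)}$, so it flattens the distribution of the teacher.

### 2.2 Matérn Fields

If $u=u(a)$, the integral in (2) is stationary, with spectral density proportional to $u(\xi/|\xi|)^2|\xi|^{1-m}\langle\xi\rangle^{-2r-1}$. Here $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A Matérn field has spectral density $(1+\xi^\top\Sigma\xi)^{-r-m/2}$. Take $u^2\propto(a^\top\Sigma a)^{-r-m/2}$ and drive both fields by the same Fourier noise. Their difference then lies in $H^r_{\rm loc}$.

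For uniform data on the unit ball, (6) therefore gives the density

$$\text{const}\cdot(a^\top\Sigma a)^{-m/2}\,(1-b^2)_+^{(m-1)/2}\qquad\text{for every }r<2m.$$

When $\Sigma=I$, this is the law of a hyperplane with uniform normal through a random data point.

## 3 THEORY

Unless stated otherwise, $r<2m$, so that $\alpha:=(4m-2r)/5>0$. We write $\#g$ for the number of units of $g$.

### 3.1 Coordinates and Costs

Write $x=(t,y)\in\mathbb R\times\mathbb R^{m-1}$, $z=(v,s)\in\mathbb R^{m-1}\times\mathbb R$ and $\ell_z(x)=t+v\cdot y-s$. The hyperplane $H_z=\{\ell_z=0\}$ consists of the points $x(z,y)=(s-v\cdot y,y)$. This chart covers $\mathbb H$ up to a null set, and $dH=\langle v\rangle^{-m-1}dz$. Bounded parts of the $m$ charts obtained by permuting coordinates cover any compact subset of $\mathbb H$.

For a compactly supported distribution $\nu$ in the chart, let $P[\nu](\cdot,y)$ be its image under $z\mapsto s-v\cdot y$. In the chart we normalize $S$ by $S[\nu](\cdot,y)=\sigma*P[\nu](\cdot,y)$. Thus $S[\delta_z]=\sigma(\ell_z)$ and $\partial_t^2S=P$. A *chart network* is $S[\mu]$, where $\mu$ has finitely many atoms.

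The Fourier transform of $P[\nu](\cdot,y)$ is $\hat\nu(\xi)$ with $\xi=(-\omega y,\omega)$. We regard $\omega$ and $y$ as functions of $\xi$, and put $\Gamma_Y=\{\xi:y\in Y\}$.

A *weight* is a bounded function $w(y)\ge0$ with bounded support that is bounded away from zero on some ball. If $\nu$ annihilates affine functions, then

$$\|S[\nu]\|_w^2:=\int|S[\nu]|^2w(y)\,dt\,dy=\frac1{2\pi}\int|\omega|^{-m-3}w(y)|\hat\nu(\xi)|^2d\xi.\tag{7}$$

This condition can always be arranged by subtracting $m+1$ atoms. Hence, with $\mathcal H=H^{-(m+3)/2}(\mathbb R^m)$, we have $\|S[\nu]\|_{L^2(\Omega)}\le C\|\nu\|_{\mathcal H}$ for $\nu$ supported in a fixed compact set.

Define the rescaling $\langle\nu^{z,\varrho},\varphi\rangle=\varrho^{3/2}\langle\nu,\varphi((\cdot-z)/\varrho)\rangle$. Then $S[\nu]$ is obtained from $S[\nu^{z,\varrho}]$ by the map $F\mapsto\varrho^{-1/2}F(\ell_z/\varrho,y)$. This map preserves chart networks and all norms $\|\cdot\|_w$.

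We replace the constraint on the width by a price per unit:

$$G_\tau(F;w)=\inf_g\{\|g-F\|_w^2+\tau\#g\},\qquad G^\psi_\tau(F)=\inf_g\Big\{\|g-F\|_p^2+\tau\sum_j\psi(H_j)\Big\}.$$

The first infimum is over chart networks, and the second is over all networks. Here $\psi:\mathbb H\to[1/2,2]$ is continuous, and we set $\psi=1$ for constant units. For either cost, $G^{1/2}$ is $1$-Lipschitz and

$$G(F_1+F_2)^{1/2}\le G(F_1)^{1/2}+G(F_2)^{1/2}.\tag{8}$$

For independent, symmetric, square integrable random targets,

$$\mathbb E\,G\Big(\sum F_i\Big)\le\sum\mathbb E\,G(F_i).\tag{9}$$

Indeed, by separability each infimum can be restricted to a finite symmetric family of networks, with an arbitrarily small loss in expectation. Choose a minimizer in that family, breaking ties uniformly at random. The errors are independent and symmetric, so they are orthogonal in expectation.

Finally, let $J_\tau(F)$ be the infimum of $\mathbb E[\|g-F\|_2^2+\tau\#g]$ over random networks with $\mathbb Eg=F$. The norm is taken on $\Omega$ or on a cylinder $\mathbb R\times Y$ with $Y$ bounded. Independent sampling shows that $J_\tau$ is countably subadditive and that

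$$|G(F_1+F_2)-G(F_1)|\le CJ_\tau(F_2).\tag{10}$$

### 3.2 Functions of Small Cost

**Lemma 3.1.** Let $Y\Subset Y'$ be nonempty bounded open sets.

(i) There is a Hilbertian Schwartz seminorm $|\cdot|_*$ such that $J_\tau(F)\le\tau^{4/5}|F|_*^{2/5}$ on $\mathbb R\times Y$.

(ii) There is an $l$ with the following property. If $\eta$ is supported in a fixed ball and $\|P[\eta]\|_{C^l(\mathbb R\times Y')}\le M$, then $G_1(S[\eta];1_Y)\le C(1+M^{2/5})$.

**Lemma 3.2.** Let $f_0\in H^r(\mathbb R^m)$. As $\tau\to0$, the cost $G^\psi_\tau(f_0)$ is $o(\tau^\theta)$ if $r<2m$, and $O(\tau^{4/5})$ if $r>2m$.

From now on, $W$ also denotes white noise in the chart. A *field of order $r$* is $F=\int u(z)k_v(\ell_z)\,W(dz)$, where $u$ is bounded and supported in a fixed compact set, and

$$|\partial^l\hat k_v(\omega)|\le C_l\langle\omega\rangle^{-r-1/2-l}\quad\text{for all }l.$$

By monotonicity in $\tau$, it suffices to take limits along

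$$\tau=n^{-1-2r/m},\qquad\text{and we put}\quad\Lambda=\varepsilon n^{1/m}\ \text{ for a fixed }\varepsilon>0.\tag{11}$$

**Lemma 3.3.** Let $F$ be a field of order $r$.

(i) For either cost, $\mathbb EG_\tau(F)\le C\tau^\theta\|u\|_2^q$.

(ii) If the profiles depend on $\Lambda$ and obey their bounds with an extra factor $\langle\omega/\Lambda\rangle^{-4m}$, then $\limsup\tau^{-\theta}\mathbb EJ_\tau(F)\le C\varepsilon^\alpha\|u\|_\infty^{2/5}|\operatorname{supp}u|$.

(iii) Almost surely, $G_\tau^\psi(F)-\mathbb EG_\tau^\psi(F)=o(\tau^\theta)$. This also holds for a finite sum of fields in different charts.

The proofs are given in Appendices B.1–B.3. By (i), a field of order greater than $r$ has expected cost $o(\tau^\theta)$.

### 3.3 The Cell Constant

Fix an even, compactly supported $k^1$ such that $\hat k^1(\omega)-|\omega|^{-r-1/2}$ and its derivatives decrease rapidly at infinity. Put

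$$k^\Lambda(t)=\Lambda^{1/2-r}k^1(\Lambda t),\qquad X_u^\Lambda=(k^\Lambda)''*_s(uW),\qquad F^\Lambda_u=S[X^\Lambda_u]=\int u\,k^\Lambda(\ell_z)\,dW.$$

We write $F_Q^\Lambda$ when $u=1_Q$. Lemma 3.3(ii) applies to $F_u^1-F_u^\Lambda$.

The mean squares of $\|F_u^\Lambda\|$ and $\|X_u^\Lambda\|_{\mathcal H}$ are at most $C\Lambda^{-2r}\|u\|_2^2$. As linear functions of the noise in $L^2(dz)$, both fields have operator norm $O(\|\hat k^\Lambda\|_\infty)=O(\Lambda^{-r-1/2})$. Gaussian concentration and the Borel–Cantelli lemma give, for $1$-Lipschitz functionals $\Phi_n\ge0$ of either field,

$$\Phi_n=(\mathbb E\Phi_n^2)^{1/2}+o(\tau^{\theta/2})\quad\text{almost surely.}\tag{12}$$

Define the cell constant

$$c(w)=\liminf_{\tau\to0}\tau^{-\theta}\,\mathbb EG_\tau(F^1_{[0,1]^m};w)<\infty.$$

**Theorem 3.4.** Let $Q$ be a cube with sides parallel to the axes.

(i) $\tau^{-\theta}\mathbb EG_\tau(F_Q^1;w)\to c(w)|Q|$.

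(ii) Suppose $p(x(z,y))\le w(y)$ and $\psi(H_z)\le\bar\psi$ for all $y$ and all $z$ near $\bar Q$. Then $\limsup\tau^{-\theta}\mathbb EG^\psi_\tau(F_Q^1)\le c(w)\bar\psi^\theta|Q|$.

(iii) The constant $c$ is monotone in $w$. Moreover, $c(Aw)=A^{1-\theta}c(w)$ for $A>0$, and $c(w\circ T^{-1})=|\det T|\,c(w)$ for invertible affine $T$.

The proof is given in Appendix B.4. Identifying $H$ isometrically with $\mathbb R^{m-1}$, we define

$$K(H)=\theta^\theta(1-\theta)^{1-\theta}\,c(p|_H),\tag{13}$$

with $K=0$ if $H$ misses $\Omega$. In the chart, $c(p|_{H_z})=\langle v\rangle c(w_z)$, where $w_z(y)=p(x(z,y))$.

Suppose $H_{z_0}$ meets $\Omega$. By convexity of $\Omega$ and continuity of $p$, the weights $w_z$ with $z$ near $z_0$ lie between slight dilates of $w_{z_0}$, multiplied by factors close to $1$. By (iii), the constants of these two bounding weights are arbitrarily close.

### 3.4 Ghosts of a Finite Network

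A pair of bounded open sets $(U,Y)$ is *visible* if $x(z,y)\in\Omega$ on $\bar U\times\bar Y$.

Fix a compact set $Z$ and a smooth, compactly supported cutoff $\zeta(z)=\zeta_1(v)\zeta_2(s)$. Both factors take values in $[0,1]$, and $\zeta=1$ near $Z$. We require $\zeta_2=1$ near all $z$ for which $v\in\operatorname{supp}\zeta_1$ and $H_z$ meets $\bar\Omega$.

We identify functions of $v$ with even functions of the normal $\pm(1,v)/\langle v\rangle$. For such a function $\phi$, we write $\phi(D)$ for the Fourier multiplier in $x$ with symbol $\phi(\xi/|\xi|)$.

**Lemma 3.5.** Let $g$ be a network, let $X\in\mathcal H$ be supported in $Z$, and put $e=1_\Omega(g-S[X])$. Let $\mu$ be $\zeta$ times the coefficient measure of the units of $g$ that lie in the chart. Then $\mu=X+\nu+\eta$, with all terms supported in $\operatorname{supp}\zeta$, and

$$\|\nu\|_{\mathcal H}\le C\|e\|_2,\qquad P[\nu]=\partial_t^2\zeta_1(D)e\ \text{ on }\Omega.$$

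For visible $(U,Y)$, $\chi\in C_c^\infty(U)$ and every $N$,

$$|\widehat{\chi\eta}(\xi)|\le C_N(1+\#g)^2(\|e\|_2+\|X\|_{\mathcal H})\langle\xi\rangle^{-N}\quad\text{on }\Gamma_Y.$$

This bound involves the total width. The next theorem replaces it by a local count. For a large fixed $N_0$, let $[\eta]_{z,\varrho}$ be the norm of $\eta^{z,\varrho}$ dual to $\max_{|i|\le N_0}\sup\langle\cdot\rangle^{N_0}|\partial^i\varphi|$. For a measure $\kappa$, put

$$\kappa_\varrho(z)=\varrho^{-m}\int(1+|z'-z|/\varrho)^{-m-1}d\kappa(z').$$

**Theorem 3.6 (Local Bound for Ghosts).** Let $Y'\Subset Y$ be nonempty bounded open sets and let $\varrho_0\le1$. Let $\mu$ have $\#\mu<\infty$ atoms, let $\nu\in\mathcal H$, and put $\eta=\mu-\nu$. Suppose that $|\hat\eta|\le C_NB|\omega|^{-N}$ on $\Gamma_Y\cap\{|\omega|\ge1/\varrho_0\}$ for every $N$.

Then there is a measure $\kappa\ge0$ of mass at most $\#\mu+C\|\nu\|^2_{\mathcal H}$ such that, for all $z$, $\varrho\le\varrho_0$, $N$, $l$ and $\varphi\in C_c^\infty$,

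$$[\eta]_{z,\varrho}\le C(1+\varrho^m\kappa_\varrho(z))^{5/2}+CB\varrho^N,\tag{14}$$

$$\|P[\varphi\eta^{z,\varrho}]\|_{C^l(\mathbb R\times Y')}\le C([\eta]_{z,\varrho}+B\varrho^N).\tag{15}$$

The constants do not depend on $\mu,\nu,B,z,\varrho,\varrho_0$, and they are uniform for $\varphi$ in bounded subsets of $C_c^\infty$.

The error term $\nu$ can be divided among blocks without loss.

**Lemma 3.7.** Let $\nu_n$ have supports in a fixed compact set and converge weakly in $\mathcal H$. Let $e_n\rightharpoonup e$ in $L^2(\Omega)$, with $P[\nu_n]=\partial_t^2e_n$ on $\Omega$. Take finitely many smooth cutoffs $0\le\chi_Q\le1$ with disjoint compact supports, and smooth weights $w_Q$. Suppose that $x(z,y)\in\Omega$ and $w_Q(y)\le p(x(z,y))$ on $\operatorname{supp}\chi_Q\times\operatorname{supp}w_Q$.

Then there are chart networks $g_{Q,n}$ with $o(n)$ units such that

$$\limsup\sum_Q\|S[\chi_Q\nu_n]-g_{Q,n}\|^2_{w_Q}\le\limsup\|e_n-e\|_p^2.$$

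**Theorem 3.8.** $c(w)>0$ for every weight $w$.

These four statements are proved in Appendices B.5–B.8.

### 3.5 Asymptotics of the Global Minimum

**Theorem 3.9.** Let $f$ be given by (2) with $0<r<2m$. For each $\psi$, almost surely,

$$\tau^{-\theta}G_\tau^\psi(f)\to\int c(p|_H)\,|u|^q\,\psi^\theta\,dH.$$

*Proof.* **Step 1: reduction and upper bound.** Hyperplanes at distance more than $1$ from $\Omega$ contribute a function that is smooth near $\bar\Omega$. By (8) and Lemma 3.2, we may take $f_0=0$ and $u$ compactly supported. By Lemma 3.3(iii), it suffices to find the limit of the expectations.

By (8) and Lemma 3.3(i), their upper and lower limits are continuous in $u\in L^2$. They are also unchanged by adding a field of higher order. Hyperplanes at a fixed positive distance from $\Omega$ contribute such a field, and tangent hyperplanes form a null set. So we may assume that $\operatorname{supp}u$ is compact in the chart and consists of hyperplanes meeting $\Omega$.

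Up to a field of higher order, $f$ is then $F^1_{\tilde u}$ with $\tilde u=\langle v\rangle^{-r-m/2}u$. The claimed limit becomes $\int c(w_z)|\tilde u|^q\psi^\theta dz$. We drop the tilde and, by continuity, assume that $u=\sum u_i1_{Q_i}$ for finitely many dyadic cubes.

After subdividing, choose neighborhoods $U_i\supset\bar Q_i$ on which $w_i^-\le w_z\le w_i^+$ and $\psi_i^-\le\psi\le\psi_i^+$. By §3.3, the ratios $c(w_i^+)/c(w_i^-)$ and $\psi_i^+/\psi_i^-$ can be made arbitrarily close to $1$. We take $w_i^-$ smooth and compactly supported in a set $Y_i$ for which $(U_i,Y_i)$ is visible.

The upper bound now follows from (9) and Theorem 3.4(ii). It remains to prove the lower bound $\sum\bar c_i|Q_i|$, where $\bar c_i=c(w_i^-)|u_i|^q(\psi_i^-)^\theta$.

**Step 2: blocks.** Use (11), and fix a small $\delta_0>0$. Divide the $Q_i$ into dyadic cubes $Q$ of side $\varrho$. Let $Q'$ be the concentric cube of side $(1-\delta_0)\varrho$, and put $u'=u1_{\bigcup Q'}$. Let $\chi_Q$ be a rescaled copy of a fixed cutoff, supported in the interior of $Q$ and equal to $1$ near $Q'$.

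Multiply all fields by $\tau^{-1/2}$. The price $\tau$ becomes $1$, and $\tau^\theta$ becomes $n$. By Theorem 3.4(i), Lemma 3.3(ii), (10) and (12), the following hold almost surely for every $\varrho$ and every $Q\subset Q_i$:

$$G_{\psi_i^-}(u_iF^\Lambda_{Q'};w_i^-)\ge(\bar c_i-C\varepsilon^\alpha)|Q'|\,n-o(n),\tag{16}$$

$$\|F^\Lambda_{u-u'}\|_p^2\le C\varepsilon^{-2r}\delta_0\,n+o(n),\qquad\|X_u^\Lambda\|_{\mathcal H}^2+\|X^\Lambda_{u-u'}\|_{\mathcal H}^2=O(n).\tag{17}$$

Fix such a sample. Take a subsequence on which $G_1^\psi(F_u^\Lambda)/n$ tends to its lower limit $A$, and networks $g_n$ within $1$ of the infimum. Their widths and squared errors $\|e_n\|_p^2$ are $O(n)$. We may assume that $\|e_n\|_p^2/n$ converges.

Lemma 3.5 gives $\mu_n=X_u^\Lambda+\nu_n+\eta_n$. Put $\nu'_n=\nu_n+X^\Lambda_{u-u'}$. The support of $k^\Lambda$ shrinks to a point, so for large $n$

$$u_iF^\Lambda_{Q'}=S[\chi_Q\mu_n]-S[\chi_Q\nu_n']-S[\chi_Q\eta_n].\tag{18}$$

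The first term is a network that uses only the units of $g_n$ lying in $Q$.

**Step 3: the ghost is negligible on most blocks.** Fix $i$ and $\chi\in C_c^\infty(U_i)$ with $\chi=1$ on $Q_i$. Apply Theorem 3.6 to $\chi\eta_n=\chi\mu_n-\chi(X_u^\Lambda+\nu_n)$, with $\varrho_0=1$ and $B=O(n^{5/2})$. The resulting measures have mass $O(n)$ and do not depend on $\varrho$. Along a subsequence, after division by $n$, they converge vaguely to a finite measure $\kappa$. Put

$$\beta(z,\varrho)=\varrho^{-5m/2}\limsup_nn^{-5/2}[\chi\eta_n]_{z,\varrho}.$$

By (14), $\beta(z,\varrho)\le C\kappa_\varrho(z)^{5/2}+C\varrho$. This bound alone would allow a cost comparable to that of the whole block. We improve it by using it at the smaller scale $\delta\varrho$. A partition of unity at scale $\delta\le1$ gives

$$[\chi\eta_n]_{z,\varrho}\le C\delta^{-3/2}\sum_{l\in\delta\mathbb Z^m}\langle l\rangle^{-N_0}[\chi\eta_n]_{z+\varrho l,\delta\varrho},$$

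and therefore

$$\beta(z,\varrho)\le C\delta^{3(m-1)/2}\cdot\delta^m\sum_{l\in\delta\mathbb Z^m}\langle l\rangle^{-N_0}\big(\kappa_{\delta\varrho}(z+\varrho l)^{5/2}+\varrho\big).\tag{19}$$

For almost every $z$ there is a finite $D$ with $|\kappa-D\,dz|(B(z,\varrho))=o(\varrho^m)$. At such a point, for fixed $\delta$ and $l$, we have $\kappa_{\delta\varrho}(z+\varrho l)\to C'D$ as $\varrho\to0$. This quantity is also bounded by $C_z\delta^{-m}\langle l\rangle^{m+1}$. Since $N_0$ is large, dominated convergence in (19) gives

$$\limsup_{\varrho\to0}\beta(z,\varrho)\le C\delta^{3(m-1)/2}D^{5/2}.$$

As $m\ge2$ and $\delta$ is arbitrary, $\beta(z,\varrho)\to0$ almost everywhere.

For $z\in Q$, rescaling, (15) and Lemma 3.1(ii) give

$$\limsup_nn^{-1}G_1(S[\chi_Q\eta_n];w_i^-)\le C|Q|\,(\beta(z,\varrho)+\varrho)^{2/5}.$$

Call $Q$ *good* if the left side is at most $\delta_0|Q|$. The total volume of the other cubes tends to $0$ as $\varrho\to0$.

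**Step 4: summation.** Fix $\varrho$. On $\Omega$ we have $P[\nu_n']=\partial_t^2e_n'$, where $e_n'=\zeta_1(D)e_n+F^\Lambda_{u-u'}$. Pass to a subsequence on which all these objects, divided by $\sqrt n$, converge weakly.

The commutator of $\zeta_1(D)$ with multiplication by a continuous, compactly supported function is compact on $L^2$ (Tartar, 1990). Since $|\zeta_1|\le1$, this multiplier does not asymptotically increase $\|\cdot\|_p$ on weakly null sequences supported in $\Omega$. Subtracting a weak limit does not increase the limiting norm either. Thus Lemma 3.7 and (17) give networks $g_{Q,n}$ with $o(n)$ units and

$$\Big(\sum_Q\|S[\chi_Q\nu_n']-g_{Q,n}\|_{w_i^-}^2\Big)^{1/2}\le\|e_n\|_p+C\varepsilon^{-r}\sqrt{\delta_0n}+o(\sqrt n).$$

Each unit of $g_n$ occurs in at most one $\chi_Q\mu_n$. Combining (18), (8), (16) and Minkowski's inequality, we obtain

$$\sum_{Q\text{ good}}(\bar c_i-C\varepsilon^\alpha)|Q'|\le\big(A^{1/2}+C\varepsilon^{-r}\delta_0^{1/2}\big)^2.$$

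Let $\varrho\to0$ and then $\delta_0\to0$. Almost surely, $A\ge\sum\bar c_i|Q_i|-C\varepsilon^\alpha$. Fatou's lemma gives the same bound for the expectations. By (10) and Lemma 3.3(ii), replacing $F_u^\Lambda$ by $F_u^1$ changes it by at most $C\varepsilon^\alpha$. Finally let $\varepsilon\to0$. ∎

**Theorem 3.10 (Main Result).** Let $m\ge2$, and let $\Omega$ and $p$ be as in §1.3. Let $f$ be given by (2) with $0<r<2m$, where $u$ is not almost everywhere zero on the hyperplanes meeting $\Omega$. Define $K$ by (13).

Then, with probability one, (5) holds and (6) holds for every asymptotically optimal sequence. Moreover, $K(H)\asymp|H\cap\Omega|$. If $p$ is uniform and either $m=2$ or $\Omega$ is an ellipsoid, then $K(H)$ is a constant multiple of $|H\cap\Omega|$.

### 3.6 Proof of Main Result

In the last two cases, every section of $\Omega$ is an affine image of a ball, so Theorem 3.4(iii) gives the formula for $K$. In general, John's theorem places each section between two ellipsoids of comparable volume. Together with Theorem 3.8, this gives $K\asymp|H\cap\Omega|$. In particular, $I=\int c(p|_H)|u|^qdH$ is positive and finite.

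Work on the event where Theorem 3.9 holds for $\psi=1$ and for a countable dense family of prices $\psi\in1+C_c(\mathbb H)$. By monotonicity in $\psi$, it then holds for all such prices.

We have $G^1_\tau(f)=\min_n(L_n+\tau n)\sim I\tau^\theta$. A minimizing index $n(\tau)$ is a supergradient of this concave function of $\tau$. Hence

$$n(\tau)\sim\theta I\tau^{\theta-1},\qquad L_{n(\tau)}\sim(1-\theta)I\tau^\theta.$$

Since $L_n$ is monotone, $L_n\sim(1-\theta)I(\theta I/n)^{2r/m}$. This is (5).

Let $g_n$ be asymptotically optimal, and let $\lambda_*$ be the right side of (6). Choose $\tau$ so that $n=\theta I\tau^{\theta-1}$, and use $g_n$ as a competitor for the price $\psi=1+\delta\varphi$, with $\varphi\in C_c(\mathbb H)$ and small $\delta>0$. We get

$$1+\theta\delta\,\liminf\int\varphi\,d\lambda_n\ge\int(1+\delta\varphi)^\theta d\lambda_*.$$

Letting $\delta\to0$ gives $\liminf\int\varphi\,d\lambda_n\ge\int\varphi\,d\lambda_*$. Applying this also to $-\varphi$ proves vague convergence. Since $\lambda_*$ has mass one, the convergence is weak. ∎

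## 4 FURTHER INVESTIGATIONS ON SMOOTH TARGETS

If $r>2m$, the target (2) almost surely agrees on $\Omega$ with a function in $H^{r'}$ for some $r'>2m$. The next theorem shows that the range in Theorem 3.10 cannot be extended beyond $2m$.

**Theorem 4.1.** Let $f\in H^{r'}(\mathbb R^m)$ with $r'>2m$, and suppose $f$ is not affine on $\Omega$. Then $L_n=O(n^{-4})$. For networks with loss $O(n^{-4})$, no subsequence of $\lambda_n$ converges vaguely to an absolutely continuous measure.

*Proof.* The rate follows from Lemma 3.2. Suppose that $\lambda_n\to\lambda(a,b)\,dH$ along a subsequence, and put $e_n=1_\Omega(g_n-f)$.

Take a finite, smooth, even partition of unity $\{\phi_i\}$ on the sphere, and put

$$d_i(x)=\int_{\operatorname{supp}\phi_i}\lambda(a,a\cdot x)\,da.$$

Apply Proposition A.2 with $w_1^\phi=\phi(D)e_n$ and $w_2^\phi=\phi(D)f\in C^2$. Along a subsequence, the Hessians of $g_n^{\phi_i}-\phi_i(D)e_n$ converge locally uniformly to matrices $A_i$ with $\sum A_i=D^2f$.

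We may also assume that the measures $n^4|\phi_i(D)e_n|^2dx$ converge vaguely. Let $E_i$ be the densities of the absolutely continuous parts of their limits. Since $\sum\phi_i^2\le1$, Plancherel's theorem gives $\int\sum E_i\le C$, with $C$ independent of the partition.

Consider a cube $Q\Subset\Omega$ of side $\delta$. On segments parallel to an edge, $g_n^{\phi_i}$ has on average at most $n\delta^{1-m}(\int_Qd_i+o(1))$ breakpoints. Apply Proposition A.1 on these segments, use Jensen's inequality, and shrink $Q$ to a point. Doing so for a dense set of directions gives $|A_i|\le CE_i^{1/2}d_i^2$ almost everywhere. By the Cauchy–Schwarz inequality,

$$\int_\Omega\frac{|D^2f|^2}{\sum_id_i^4}\,dx\le C,$$

with the convention $0/0=0$.

Now refine the partition, keeping the overlap bounded. For almost every $x$, the function $\lambda(a,a\cdot x)$ is integrable in $a$, so $\sum d_i(x)^4\to0$. Fatou's lemma forces $D^2f=0$, a contradiction. ∎

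## 5 CONCLUSION

For Gaussian targets of smoothness $r<2m$, the ridgelet intensity and the data distribution determine both the minimal loss and the distribution of the hidden units, to leading order in the width.

### 5.1 Contributions

(a) We proved the almost sure asymptotics (5) for the unconstrained problem (4).

(b) We derived the limit law (6), including explicit densities for Matérn targets on the ball.

(c) We bounded the ghosts of an arbitrary finite network locally, which makes the problem asymptotically additive in the parameter space.

(d) We showed that the law fails for non-affine targets with $r>2m$.

### 5.2 Discussions

The critical case $r=2m$ remains open. The constant $c(w)$ is defined by a limit, and we have no closed form for it. Our results concern networks that nearly attain the global minimum of the population loss. We do not prove that gradient descent finds them, and we do not treat finite samples or weight decay.

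## A Two Inverse Inequalities

**Proposition A.1.** Let $I$ be an interval of length $\delta\le C$. Suppose that a distribution $U$ is a function with $U\ge M>0$ on $I$ minus $N$ points. Then $\|U\|_{H^{-2}(\mathbb R)}^2\ge cM^2\delta^5(N+1)^{-4}$. If $U=w''$, the same bound holds for $\|w\|^2_{L^2(I)}$.

*Proof.* Let $[t_i,t_{i+1}]$ be the subintervals, with lengths $\delta_i$. Test against the function $\varphi$ equal to $(t-t_i)^2(t_{i+1}-t)^2$ on each of them. It is an $H^2$ limit of nonnegative test functions that avoid the points. We have $\langle U,\varphi\rangle\ge M\sum\delta_i^5/30$ and $\|\varphi\|_{H^2}^2\le C\sum\delta_i^5$. Finally, $\sum\delta_i^5\ge\delta^5(N+1)^{-4}$. ∎

For a network $g$ and an even function $\phi$ on the sphere, put

$$g^\phi=\sum_{a_j\ne0}\phi(a_j/|a_j|)\,c_j\sigma(a_j\cdot x-b_j).$$

**Proposition A.2.** Let $w^\phi=w_1^\phi+w_2^\phi$, where both terms are linear in even $\phi\in C^\infty(\mathbb S^{m-1})$ and $w_2^\phi\in C^2$. Suppose that $\Delta^dw^\phi=\phi(\partial)g$ on $\Omega$ whenever $\phi$ is a homogeneous polynomial of degree $2d\ge2$. Suppose also that

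$$(1+\#g)^2\|w_1^\phi\|_{L^2(\Omega)}+\|D^2w_2^\phi\|_\infty\le B\|\phi\|_{C^N}.$$

Then $h^\phi=g^\phi-w^\phi$ is smooth in $\Omega$. For each $l$ and $\Omega'\Subset\Omega$, we have $\|D^2h^\phi\|_{C^l(\Omega')}\le CB\|\phi\|_{C^{N'}}$, with $C$ and $N'$ independent of $g$.

*Proof.* We first show that $\Delta^dh=0$ implies

$$|D^lh(x)|\le C_ld^{N_l}\delta^{-l}\sup_{B(x,\delta)}|h|.\tag{20}$$

By Pizzetti's formula, the spherical means of $h$ are polynomials of degree less than $d$ in the squared radius. Let $\pi_d$ be the polynomial of degree less than $d$ such that $\int(1-|x|^2)_+^{l+1}\pi_d(|x|^2)\pi(|x|^2)\,dx=\pi(0)$ for all $\pi$ of degree less than $d$. Markov's inequality bounds $\|\pi_d\|_{C^l[0,1]}$ by a power of $d$. Convolution with the dilated kernel $(1-|x|^2)_+^{l+1}\pi_d(|x|^2)$ reproduces $h$, and (20) follows.

Now let $\phi$ be homogeneous of degree $2d$, so that $\Delta^dh^\phi=0$. Take a ball compactly contained in $\Omega$, and let $\delta(x)$ be the distance to its boundary. Let $x_0$ maximize $\delta(x)^{(m+4)/2}|D^2h^\phi(x)|$ on the ball, using the operator norm, and put $M=|D^2h^\phi(x_0)|$.

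On $B(x_0,\delta(x_0)/2)$ the Hessian is at most $CM$. By (20), some second directional derivative of $h^\phi$ has constant sign and modulus at least $M/2$ on a cube of side $cd^{-N_1}\delta(x_0)$. We take the cube with an edge in that direction.

If $M>4\|D^2w_2^\phi\|_\infty$, apply Proposition A.1 to $w_1^\phi$ on the segments parallel to this edge. It gives

$$\delta(x_0)^{(m+4)/2}M\le Cd^{N_1(m+4)/2}(1+\#g)^2\|w_1^\phi\|_2.$$

In either case, the weighted maximum is at most $B\|\phi\|_{C^N}$ times a constant and a fixed power of $d$. By (20), the same holds locally for higher derivatives. For general $\phi$, sum over its expansion in spherical harmonics, whose terms decrease rapidly. ∎

## B PROOFS

### B.1 Lemma 3.1

By homogeneity, take $\tau=1$. First let $F(t)$ be supported in $[0,1]$, with $\|F\|_{C^4}=M$. Put $t_i=(i+U)/N$, where $U$ is uniform on $[0,1]$, and

$$g=N^{-1}\sum_iF''(t_i)\sigma(t-t_i).$$

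Then $\mathbb Eg=F$. The trapezoidal rule gives $|g-F|\le CMN^{-2}$ on $[0,3]$. For $t\ge1$, the network $g$ is affine with mean zero. Two more units, with mean-zero coefficients, cancel it for $t\ge2$. The cost is at most $C(M^2N^{-4}+N)$.

For $M\ge1$, take $N=\lceil M^{2/5}\rceil$. For $M<1$, take $N=1$, and use $g/M$ with probability $M$ and the empty network otherwise. In both cases $J_1\le CM^{2/5}$. A partition of unity extends this to Schwartz functions of $t$, and hence of $t+v\cdot y$.

Next let $F\in\mathcal S(\mathbb R^m)$. After a cutoff and a dilation in $y$, both $Y$ and the $y$-support of $F$ lie in $(-1,1)^{m-1}$. Suppose the $t$-frequencies satisfy $1/2\le|\omega|\le2$. A Fourier series in $y$ with period $2\pi/|\omega|$ gives, on $\mathbb R\times Y$,

$$F=\sum_{v\in\mathbb Z^{m-1}}F_v(t+v\cdot y),\qquad\hat F_v(\omega)=(|\omega|/2\pi)^{m-1}\hat F(\omega,\omega v).$$

The Schwartz seminorms of $F_v$ decrease rapidly in $v$, so the costs are summable.

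A general $F$ is a sum of pieces $F_j$, $j\in\mathbb Z$, with $|\omega|\sim2^j$. The rescaled functions $2^{-j/2}F_j(2^{-j}t,y)$ have seminorms $O(2^{-|j|/2})$. Summing their costs proves (i).

For (ii), $S[\eta]$ vanishes for large negative $t$ and is affine for large positive $t$, with coefficients $O(M)$. Subtract $m+1$ mollified ReLU units with the same affine tail. Part (i) applies to the remainder after a cutoff in $y$. Approximate the mollified units by linear interpolation at $O(1+M^{2/5})$ knots. ∎

### B.2 Lemma 3.2

Split $f_0$ into a smooth part and sharp frequency pieces. After permuting coordinates, each piece $F$ has spectrum in $\{2^j\le|\xi_1|<2^{j+1},\ \max_i|\xi_i|=|\xi_1|\}$, with $j\ge0$. Fourier inversion gives

$$F=\int_{[-1,1]^{m-1}}\Phi(v,t+v\cdot y)\,dv,\qquad\|\Phi\|_2\le C2^{j(m-1)/2}\|F\|_2.$$

Choose $k_0\in\mathcal S(\mathbb R)$ with $\hat k_0=1$ on $[-2,2]$. Then $F=\int\Phi(z)2^jk_0(2^j\ell_z)\,dz$.

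Large $|s|$ contributes a function whose derivatives near $\bar\Omega$ are $O(\|F\|_2)$. Divide the remaining parameters into $O(2^{jm})$ cubes $Q$ of side $2^{-j}$. By rescaling and Lemma 3.1(i), the cube $Q$ has cost at most $C\tau^{4/5}(2^{j(1-m)/2}\|\Phi\|_{L^2(Q)})^{2/5}$. Hölder's inequality gives $J_\tau(F)\le C\tau^{4/5}2^{4jm/5}\|F\|_2^{2/5}$.

Write the norm at level $j$ as $2^{-jr}\epsilon_j$, where $\epsilon_j\to0$. By (10),

$$G_\tau^\psi(f_0)\le C\tau^{4/5}\Big(1+\sum_{j\le j_0}2^{j\alpha}\epsilon_j^{2/5}\Big)+C\sum_{j>j_0}2^{-2jr}\epsilon_j^2.$$

If $\alpha>0$, take $2^{j_0}\asymp\tau^{-1/(2r+m)}$. If $\alpha<0$, let $j_0\to\infty$. ∎

### B.3 Lemma 3.3

A smooth dyadic decomposition gives $k_v=\sum_{j\ge0}2^{-jr}2^{j/2}k_{j,v}(2^j\cdot)$, with $k_{j,v}$ bounded in $\mathcal S$. Write $F=\sum F_j$ accordingly, and divide the integral defining $F_j$ into cubes $Q$ of side $2^{-j}$.

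After rescaling and a cutoff in $y$, the piece over $Q$ is a function $\Psi_Q$ with $\mathbb E|\Psi_Q|_*^2\le C2^{-2jr}\int_Qu^2$. By Lemma 3.1(i),

$$J_\tau(F_j)\le\tau^{4/5}V_j,\qquad V_j=\sum_Q|\Psi_Q|_*^{2/5},\qquad\mathbb EV_j\le C\sum_Q\Big(2^{-2jr}\int_Qu^2\Big)^{1/5}.$$

(i) Hölder's inequality gives $\mathbb EV_j\le C2^{j\alpha}\|u\|_2^{2/5}$. Also $\mathbb E\|\sum_{j>j_0}F_j\|^2\le C2^{-2j_0r}\|u\|_2^2$. Use (10) with $2^{j_0(2r+m)}\asymp\|u\|_2^2/\tau$. If this ratio is less than one, use the empty network.

(ii) At most $2^{jm}(|\operatorname{supp}u|+o(1))$ cubes meet the support. Sum the displayed bound over $j$, with the extra factor $\langle2^j/\Lambda\rangle^{-8m/5}$. Then use $\tau^{4/5}\Lambda^\alpha=\varepsilon^\alpha\tau^\theta$.

(iii) The summands of $V_j$ are independent, so $\operatorname{Var}V_j\le C2^{2j\alpha-jm}$. Almost surely, $V_j\le C2^{j\alpha}$ for all large $j$. Thus deleting the levels with $2^j\le\Lambda$ changes $\tau^{-\theta}G^\psi_\tau$ by at most $C\varepsilon^\alpha+o(1)$, both almost surely and in expectation. The remaining profiles have Fourier transforms of size $O(\Lambda^{-r-1/2})$, so the argument for (12) applies to them. Let $\varepsilon\to0$. ∎

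### B.4 Theorem 3.4

Fix $\tau_0>0$. As in the proof of (9), choose a finite symmetric family of networks that nearly attains $\mathbb EG_{\tau_0}(F^1_{[0,1]^m};w)$. Each network has finite $w$-norm, so its affine tail vanishes identically. For bounded $y$, all errors are therefore supported in a fixed range of $t$.

Tile $Q$ by cubes of side $1/\Lambda$. Then $F_Q^\Lambda$ is a sum of $\Lambda^m|Q|$ independent rescaled copies of $\Lambda^{-r-m/2}F^1_{[0,1]^m}$. Approximate each copy from the rescaled family. For large $\Lambda$, the errors are supported where $p\le w$, and the units lie where $\psi\le\bar\psi$.

Set $\bar\psi\tau=\tau_0\Lambda^{-2r-m}$. Orthogonality of the errors, (10) and Lemma 3.3(ii) give

$$\limsup\tau^{-\theta}\mathbb EG_\tau^\psi(F_Q^1)\le\bar\psi^\theta|Q|\,\tau_0^{-\theta}\mathbb EG_{\tau_0}(F^1_{[0,1]^m};w)+C\tau_0^{\alpha/(2r+m)}.$$

Monotonicity in $\tau$ covers the values between successive tilings. Letting $\tau_0\to0$ along a sequence that attains the lower limit proves (ii).

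The same argument applies to $G_\tau(\cdot;w)$, and shows that the lower limit defining $c(w)$ is a limit. Rescaling gives (i), because $k^1-k^\Lambda$ is a Schwartz function for fixed $\Lambda$.

In (iii), monotonicity and homogeneity are immediate. Let $Ty=Ay+y_0$. The substitution $z\mapsto(A^\top v,\,s-v\cdot y_0)$ turns the unit cube problem with weight $w\circ T^{-1}$ into the problem with weight $w$ on a parallelepiped of volume $|\det A|$. Exhaust this parallelepiped by cubes, and use (9), (i) and Lemma 3.3(i). This gives $c(w\circ T^{-1})\le|\det A|\,c(w)$. Applying the inequality to $T^{-1}$ gives equality. ∎

### B.5 Lemma 3.5

Let $\tilde e$ be the Fourier transform of $e$ in $t$. Define $\nu_0$ by $\hat\nu_0(-\omega y,\omega)=-\omega^2\tilde e(\omega,y)$. A change of variables gives $\|\nu_0\|_{\mathcal H}\le C\|e\|_2$. For compactly supported smooth $\phi(v)$, it also gives $P[\phi\nu_0]=\partial_t^2\phi(D)e$. Put $\nu=\zeta\nu_0$ and $\eta=\mu-X-\nu$. The factor $\zeta_2$ does not affect $P$ on $\Omega$, so $\nu$ has the stated properties.

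Apply Proposition A.2 with $w_1^\phi=S[\phi X]+\phi(D)e$ and $w_2^\phi=0$. Its differential identity holds for ridge functions and for the multiplier term, and $S[X]+e=g$ on $\Omega$. We may take $B=C(1+\#g)^2(\|e\|_2+\|X\|_{\mathcal H})$. Since $P[\phi\eta]=\partial_t^2h^{\phi\zeta_1}$ on $\Omega$, we get

$$\|P[\phi\eta]\|_{C^l(\Omega')}\le CB\|\phi\zeta_1\|_{C^{N'}}.$$

After a cutoff in $x$, expand $\chi(v,t+v\cdot y)$ in a Fourier series $\sum\vartheta_i(x)\phi_i(v)$ on a large box. Its coefficients decrease rapidly, and $P[\chi\eta]=\sum\vartheta_iP[\phi_i\eta]$ on $\Omega$.

By visibility, for $y\in Y$ the distribution $P[\chi\eta]$ is supported in a compact subset of $\Omega$. There all its derivatives are $O(B)$. Its Fourier transform in $t$ therefore has the stated decay. ∎

### B.6 Theorem 3.6

*Proof of (15).* We estimate $\langle\eta^{z,\varrho},\varphi e^{-i\xi\cdot}\rangle$ for $\xi\in\Gamma_{Y'}$. For $|\omega|\le2$, it is at most $C[\eta]_{z,\varrho}$.

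For $|\omega|>2$, write $\varphi=\varphi_1+\varphi_2$, where $\hat\varphi_1$ is a smooth restriction of $\hat\varphi$ to a ball of radius $c|\xi|$. If $c$ is small, $\varphi_1e^{-i\xi\cdot}$ has spectrum in $\Gamma_Y\cap\{|\omega|\ge1\}$. By hypothesis, it contributes $O(B\varrho^N|\xi|^{-N'})$ for all $N,N'$. Every Schwartz seminorm of $\varphi_2e^{-i\xi\cdot}$ decreases rapidly in $\xi$, so this term contributes $O([\eta]_{z,\varrho}|\xi|^{-N'})$.

The same estimates hold for $\varphi$ times monomials in $v$. Fourier inversion in $\omega$ gives (15).

*The measure $\kappa$.* Represent $\nu$ by an element of $H^{(m+3)/2}$, using the Sobolev–Slobodeckij inner product. Let $\mathfrak e$ be the measure whose density is the integrand of the squared norm of this element. In the fractional case, integrate out the second variable. Then $\mathfrak e$ has mass at most $C\|\nu\|^2_{\mathcal H}$, and

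$$|\langle\nu,\varphi\rangle|\le C\,\mathfrak e(\operatorname{supp}\varphi)^{1/2}\|\varphi\|_{H^{(m+3)/2}}.$$

Fix $\varphi_0\in C_c^\infty(B(0,1))$ with integral one. Rescaling gives

$$\|\varphi_0\nu^{z,\varrho}\|^2_{\mathcal H}\le C\,\mathfrak e(B(z,\varrho)).\tag{21}$$

Let $\kappa$ be $\mathfrak e$ plus the counting measure of the atoms of $\mu$.

*Proof of (14).* Put $A=5(m+1)/2$, $M(z,\varrho)=|\langle\eta^{z,\varrho},\varphi_0\rangle|$, and

$$M^*(z,\varrho)=\sup_{z',\ \varrho'\le\varrho}(\varrho'/\varrho)^A(1+|z'-z|/\varrho)^{-A}M(z',\varrho').$$

This is finite by (21) and the finiteness of $\mu$.

Every Schwartz function can be written as $\sum_{j\ge0}\varphi^{(j)}*2^{jm}\varphi_0(2^j\cdot)$, where the seminorms of $\varphi^{(j)}$ decrease faster than any power of $2^{-j}$ (Stein, 1993, Ch. III, §1). The bounds depend continuously on the function. Hence $[\eta]_{z,\varrho}\le CM^*(z,\varrho)$ when $N_0$ is large.

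Choose $(z_1,\varrho_1)$ attaining at least half of the supremum, and put $M=M(z_1,\varrho_1)$. The triangle inequality for the weights gives $M^*(z_1,\varrho_1)\le2M$.

Suppose first that $M>B\varrho_1^N$. By (15), for each $y\in Y'$ the function $P[\varphi_0\eta^{z_1,\varrho_1}](\cdot,y)$ has $C^1$ norm at most $CM$. It has bounded support and integral $\pm M$. So it has constant sign and modulus at least $cM$ on an interval of length $c$.

The projection of $\varphi_0\mu^{z_1,\varrho_1}$ has at most $\kappa_1:=\kappa(B(z_1,\varrho_1))$ atoms. By Proposition A.1, the Fourier formula for $P$, and (21),

$$cM^2(1+\kappa_1)^{-4}\le\int_{Y'}\|P[\varphi_0\nu^{z_1,\varrho_1}](\cdot,y)\|^2_{H^{-2}}\,dy\le C\kappa_1.$$

Thus in all cases $M\le C(1+\kappa_1)^{5/2}+B\varrho_1^N$. Multiply by the weight and use $(1+|z_1-z|/\varrho)^{-m-1}\kappa_1\le C\varrho^m\kappa_\varrho(z)$. This proves (14). ∎

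### B.7 Lemma 3.7

Let $\nu$ be the weak limit of $\nu_n$. Each $\chi_Q\nu$ is a limit in $\mathcal H$ of finitely atomic measures with uniformly bounded supports. By (7), $S[\chi_Q\nu]$ can be approximated with vanishing error by networks of slowly growing width. We may therefore assume $\nu=0$ and $e=0$.

Subtract from $\chi_Q\nu_n$ a measure with the same affine moments, carried by $m+1$ fixed points. Its coefficients tend to zero. In (7), any bounded range of frequencies then contributes $o(1)$.

Let $\varpi$ be a smooth cutoff with values in $[0,1]$, vanishing for $|\omega|\le T$ and equal to $1$ for $|\omega|\ge2T$. Up to $o(1)$, the sum to be bounded is

$$\mathcal A_n=\frac1{2\pi}\sum_Q\int\varpi|\omega|^{-m-3}w_Q(y)|\widehat{\chi_Q\nu_n}|^2d\xi.$$

Choose $\vartheta\in C_c^\infty(\Omega)$ with $\vartheta^2\le p+\delta$, and with $\vartheta^2\ge p$ on the compact set of points $x(z,y)$ in the hypothesis. Put

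$$\mathcal B_n=\frac1{2\pi}\int\varpi|\omega|^{-m-3}\big|\langle\nu_n,e^{-iz\cdot\xi}\vartheta(x(z,y))\rangle\big|^2d\xi.$$

The pairing is the Fourier transform in $t$ of $\vartheta\,\partial_t^2e_n$. Commuting $\vartheta$ with $\partial_t^2$ gives $\mathcal B_n^{1/2}\le\|\vartheta e_n\|_2+C/T$.

The difference $\mathcal B_n-\mathcal A_n$ is the quadratic form of a pseudodifferential operator of order $-m-3$. Its principal symbol is a positive multiple of

$$|\omega|^{-m-3}\Big(\vartheta(x(z,y))^2-\sum_Q\chi_Q(z)^2w_Q(y)\Big)\ge0.$$

This symbol is smooth for $\xi\ne0$, because it vanishes for large $|y|$. The sharp Gårding inequality (Hörmander, 1985, §18.1) bounds the form below by $-C\|\nu_n\|^2_{H^{-(m+4)/2}}$. That quantity tends to zero by Rellich's theorem. Let $T\to\infty$ and $\delta\to0$. ∎

### B.8 Theorem 3.8

If $c$ vanishes for one weight, it vanishes for all weights by Theorem 3.4(iii). Suppose this happens. Take a visible pair $(U,Y)$, a cube $Q\Subset U$, and $\chi\in C_c^\infty(U)$ equal to $1$ near $Q$.

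With $\tau$ as in (11), put $\varrho=n^{-1/m}$ and $X=\tau^{-1/2}X_Q^{\Lambda_0}$. Here $\Lambda_0$ is fixed and so large that $\chi X=X$. With probability tending to one, there is a network with $\#g+\|g-S[X]\|^2_{L^2(\Omega)}=o(n)$.

Let $X'$ be the part of $X$ with frequencies $|\omega|\ge1/\varrho$. Then $\mathbb E\|X'\|_{\mathcal H}^2=O(n)$ and $\mathbb E\|X\|_{\mathcal H}^2=O(1/\tau)$. Lemma 3.5 gives

$$\chi\mu=(X'+\chi\nu)+\eta',\qquad\eta'=\chi\eta+X-X'.$$

With probability at least $0.9$, Theorem 3.6 applies to $\eta'$ with $\varrho_0=\varrho$, with $B$ bounded by a power of $n$, and with $\kappa$ of mass at most $Cn$.

Choose $z$ uniformly in the middle half of $Q$, independently of $W$. By Markov's inequality, (14) and (21), the following hold together with probability at least $3/4$ for large $n$:

- $[\eta']_{z,\varrho}\le C$;
- $\mu$ has no atom in $B(z,\varrho)$;
- $\|\varphi_0(\chi\nu)^{z,\varrho}\|_{\mathcal H}=o(1)$.

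Fix $y_0\in Y$ and test against $\varphi_T(v,s)=\varphi_0(v,s)\cos T(s-v\cdot y_0)$. On this event, (15) gives

$$|\langle(X')^{z,\varrho},\varphi_T\rangle|\le C_lT^{-l}+o(1)\quad\text{for every }l,$$

with $C_l$ independent of $T$.

Given $z$, however, this variable is a centered Gaussian. Its variance tends to

$$(2\pi)^{-m}\int_{|\omega|\ge1}|\omega|^{3-2r}|\hat\varphi_T|^2d\xi\ge cT^{3-2r}$$

for large $T$. Taking $l>r$ and then $T$ large makes the probability of the preceding bound less than $3/4$. This is a contradiction. ∎

### B.9 Formula (3)

Take coordinates with $H=\{t=0\}$, and put $\varphi=\chi(x)\rho(\Lambda t)$. The expectation equals $\int u^2\Psi^2dH'$, where $\Psi(a',\cdot)$ is the convolution of $k$ with the Radon transform of $\varphi$. By the Fourier slice theorem, for an even set $V$ of normals,

$$\int_{a'\in V}\Psi^2dH'=\frac1{2\pi}\int_{\xi/|\xi|\in V}\hat k(|\xi|)^2|\xi|^{1-m}|\hat\varphi(\xi)|^2d\xi.$$

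We have $\Lambda\hat\varphi(\Lambda\omega,\xi')\to\hat\rho(\omega)\widehat{\chi|_H}(\xi')$. The vanishing moments bound the left side by $C\min(|\omega|+\Lambda^{-1},|\omega|^{-1})^N\langle\xi'\rangle^{-N}$ with $N$ large. Dominated convergence gives $\Lambda^{2r+m+1}\int\Psi^2\to C_\rho\int_H\chi^2$. It also shows that this mass concentrates at the normal of $H$.

For nearby normals, the Radon transform of $\varphi$ is supported near $b'=0$. Away from $b'=0$, only a Schwartz piece of $k$ contributes to $\Psi$, and the same formula shows that this contribution is negligible. The mass therefore concentrates at $H$, which proves (3). ∎
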